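# On the computational power of Maschler's transfer scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Maschler's scheme, pairs of players of a cooperative game repeatedly settle the imbalance between their surpluses. We show that this process is computationally universal, regardless of the order of the transfers and of whether they are carried out fully or in part. For every $d$ we construct one game with the following property. Given a computable sequence in $\mathbb Q^d$ that starts at the origin and has length at most 1, and given an accuracy, one can compute an allocation from which every bargaining process that converges to a prekernel element makes $d$ fixed statistics of the payments follow the sequence to that accuracy. Consequently, there is a single game in which no algorithm can predict the outcome of bargaining from the initial allocation, even up to a constant error. From one rational allocation of this game, no transfer sequence converges to a prekernel element at a computable rate, and Stearns' scheme, with any computable tie-breaking rule, has a non-computable limit. These conclusions persist for all rational games in a non-empty open set.

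*Key words:* prekernel, least core, transfer scheme, bargaining dynamics, speed of convergence, undecidability.

## 1. Introduction

The kernel of Davis and Maschler [1965] comes with an account of how players might arrive at it. Whenever one player has a stronger claim against another than vice versa, the two settle the difference by a side payment. Maschler proposed this scheme in 1965, and Stearns [1968] proved that it converges to the kernel if the largest claim is settled infinitely often. Billera [1972] obtained an analogue in continuous time. Stability was studied by Kalai *et al.* [1975], Maschler and Peleg [1976] and Yarom [1985].

Stearns already drew attention to two difficulties: the speed of convergence, and recognizing when the process is close to its goal. Faigle *et al.* [2001] circumvent them by alternating a few transfers with the solution of a linear program. In this way they compute an element of the prekernel in polynomial time whenever minimum excesses can be computed in polynomial time. That element, however, need not be one the players would reach by bargaining.

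About the process itself, less is known. Rates of convergence have been established for related dynamics in exchange networks (see, *e.g.*, Bayati *et al.* [2010], Draief and Vojnović [2012]). For general games, the potential function of Faigle *et al.* [2001] shows that only $O(1/\varepsilon)$ full transfers can exceed $\varepsilon$, with a constant that is exponential in the number of players (*cf.* Kanoria [2010]). Voráček and Werner [2024] prove a bound of the same kind for a closely related coordinate descent method. Such bounds do not tell us how far the current allocation is from the final one, or whether the final one can be computed.

We show that in general it cannot. Our main result (Theorem 6.1) provides a fixed game in which the initial allocation acts as a program. It can force certain median payments to follow, to any given accuracy, any computable sequence of length at most 1 that starts at the origin. This holds simultaneously for all bargaining processes that converge to a prekernel element, with full or partial transfers, in discrete or continuous time. We derive three consequences for one fixed game.

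- No algorithm, given a rational initial allocation, approximates within $1/6$ any prekernel element that is reachable from it.
- From a certain rational allocation, no transfer sequence converges to a prekernel element at a computable rate. Every computable process that converges from there to a prekernel element has a non-computable limit.
- The number of maximal transfers needed to come within $\varepsilon$ of the prekernel as a set is always $o(1/\varepsilon)$, but in this game the bound admits no computable improvement.

The game is large and built for the purpose, and the initial allocations are special. We make no claim about typical starting points.

Simulating machines by piecewise linear dynamics is a classical idea (Moore [1990], Koiran *et al.* [1994], Asarin *et al.* [1995]). The device of iterating a map by updating copies of its state in turn is due to Branicky [1995], and error-tolerant simulations appear in Graça *et al.* [2008]. In non-cooperative game theory, Andrade *et al.* [2022] show that the replicator dynamics is Turing complete. Bargaining presents obstacles of its own. Transfers improve the excess vector lexicographically, so nothing can cycle. Each payment enters an excess with coefficient $0$ or $-1$. Finally, we have no control over who moves or how far. We deal with these obstacles by storing each number in a large group of interchangeable players and by letting all stored numbers drift upwards at a summable rate.

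Sections 2 and 3 fix the game theoretic and computational notions. Section 4 shows how a game can store numbers, and Section 5 how it can iterate a map. The main theorem is reached in Section 6 and applied in Section 7. In Section 8 we also answer a question of Faigle *et al.* [2001] on canonical transfers.

## 2. Basic definitions

We work with cost games. A *game* $(N,c)$ consists of a finite set $N$ of players and a function $c:2^N\to\mathbb R$ with $c(\emptyset)=0$. An *allocation* is a vector $x\in\mathbb R^N$ of payments with $x(N)=c(N)$, where $x(S)=\sum_{i\in S}x_i$. The *excess* of $S$ is $e(S,x)=c(S)-x(S)$. The *least core* consists of the allocations that maximize $\min\{e(S,x)\mid\emptyset\ne S\neq N\}$. The *surplus* of $i$ against $j$ is

$$s_{ij}(x)=\min\{e(S,x)\mid i\in S,\ j\notin S\},$$

and the *prekernel* $\mathcal K^*(c)$ is the set of allocations with $s_{ij}(x)=s_{ji}(x)$ for all $i\neq j$.

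Throughout, $\|\cdot\|$ is the maximum norm. Inequalities between vectors, and sums of a vector and a scalar, are meant coordinatewise.

Suppose $s_{ji}(x)-s_{ij}(x)=2\alpha>0$. A *transfer* from $i$ to $j$ lowers $x_i$ and raises $x_j$ by a common amount in $[0,\alpha]$, called its *size*. It is *full* if its size is $\alpha$, and *maximal* if, in addition, no pair admits a larger transfer. In a *transfer sequence* $x^{(0)},x^{(1)},\dots$, each allocation arises from its predecessor by a transfer. An allocation in the prekernel is simply repeated.

**Theorem 2.1** (Stearns [1968]; see Faigle *et al.* [2001], Theorem 4.1 and the proof of Lemma 4.4). *Every sequence of maximal transfers converges to an element of $\mathcal K^*(c)$, and the sizes of its transfers have a finite sum.* ◇

A *bargaining path* is a locally Lipschitz curve of allocations $x(t)$, $t\ge0$, whose derivative is, for almost all $t$, a non-negative combination of the vectors $\mathbf 1_j-\mathbf 1_i$ with $s_{ij}(x(t))<s_{ji}(x(t))$. The path is *complete* if it converges to an element of $\mathcal K^*(c)$.

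We regard a transfer sequence as a bargaining path by setting $x(t)=x^{(t)}$ at integer times and interpolating linearly. Further examples are the solutions of Billera's equation

$$\dot x_i=\tfrac12\sum_{j\ne i}\bigl(s_{ij}(x)-s_{ji}(x)\bigr).\tag{2.1}$$

Stearns and Billera truncate the claims so as to preserve individual rationality, and Billera [1972] proves that the solutions of the truncated equation converge to kernel elements. The truncation is never active along the paths we construct. For these paths, kernel and prekernel dynamics therefore agree.

All statements about derivatives are meant for almost all $t$. A locally Lipschitz function *rises* (*falls*) at $t$ if its derivative there is positive (negative). We use two standard facts without further mention.

- The $r$-th smallest of finitely many such functions rises (falls) only if one of the functions attaining it does. Indeed, two Lipschitz functions have the same derivative almost everywhere on the set where they agree.
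- If, after time $t_0$, the function $f$ rises only while $f\le\beta$, then $f\le\max\{f(t_0),\beta\}$ after $t_0$.

## 3. Computational assumptions

A sequence of rational vectors is *computable* if some program outputs its $j$-th term on input $j$. A real vector is computable if some program approximates it to any requested accuracy. A path is computable if one program does this for $x(t)$, given any rational $t$. In a rational game with a rational initial allocation, maximal transfers with a computable tie-breaking rule form a computable path. So does the solution of (2.1), by Euler's method, because the right-hand side is Lipschitz.

A sequence of reals $\varepsilon_t\geq0$ *tends to zero computably* if there is a computable function $\mu:\mathbb N\to\mathbb N$ with $\varepsilon_t<2^{-a}$ for all $t\ge\mu(a)$. The sequence itself need not be computable. A bound such as $O(1/\log\log t)$, for instance, is enough.

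A function is called *piecewise linear* if it is built from rational linear forms by finitely many sums, rational multiples, minima and maxima. Such a function is Lipschitz. It is also the difference of two minima of finitely many rational linear forms, as one sees by induction from

$$\min\{a-b,\,a'-b'\}=\min\{a+b',\,a'+b\}-(b+b').$$

### 3.1. Counter machines

Our machines have counters $\kappa_1,\dots,\kappa_b\in\mathbb N=\{0,1,\dots\}$ and a *pen* in $\mathbb Q^d$, initially at the origin. A step is determined by the *zero set* $Z=\{i\mid\kappa_i=0\}$. It first moves the pen by $2^{-\kappa_1}\nu_Z$, where $\nu_Z$ is zero or a signed unit vector. It then adds to the counters a vector $\Delta_Z\in\{-1,0,1\}^b$ that is non-negative on $Z$. We write $h_n$ for the value of $2^{-\kappa_1}$ after $n$ steps.

A finite control can be represented by counters with values 0 and 1. These machines can therefore evaluate every partial recursive function (Minsky [1967]).

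Call a computable sequence $P_0,P_1,\ldots\in\mathbb Q^d$ *admissible* if $P_0=0$ and $\sum_j\|P_{j+1}-P_j\|_1\le1$.

**Lemma 3.1.** *For every $d$ there is a machine with the following property. From a program for an admissible sequence and a rational $\delta>0$ one can compute initial counter values such that*

(i) *$\sum_nh_n\le10$, and the pen travels a total distance of at most 1;*

(ii) *there are positive multiples $n_0<n_1<\cdots$ of 3 such that, after $n_j$ steps, the pen is within $\delta$ of $P_j$;*

(iii) *for every $j$, some $n$ with $n_j\le n<n_{j+1}$ satisfies $h_n\ge\frac12\|P_{j+1}-P_j\|$.*

*Proof:* Truncate the binary expansion of the absolute value of each coordinate of $P_{j+1}-P_j$, retaining the leading digit and making an error of at most $2^{-j-1}\delta$. This gives a finite list of *strokes*, each a signed unit vector times some $2^{-a}$ with $a\ge0$. All lists together have length at most 1.

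In round $j=0,1,\dots$, the machine idles for six steps, among which we choose $n_j$. It then computes the $j$-th list with a universal program and draws the strokes.

The counters $\kappa_1$ and $\kappa_2$ start at 0. Both are raised in every step, with the following exceptions, which serve to draw a stroke of length $2^{-a}$. For $a$ steps, only $\kappa_1$ is raised. Next, both are lowered until $\kappa_2=0$. Now $\kappa_1=a$, and the pen is moved in an ordinary step. Finally, for $2a$ steps, $\kappa_2$ is raised in every step and $\kappa_1$ in every second one. This restores $\kappa_1=\kappa_2$.

Between consecutive strokes of lengths $2^{-a}$ and $2^{-a'}$, the counter $\kappa_1$ first increases from $a$, taking no value more than twice, and then decreases strictly to $a'$. The ascent contributes at most $4\cdot2^{-a}$ to $\sum h_n$, and the descent at most $2\cdot2^{-a'}$. The bound for the ascent also holds after a last stroke, and the initial ascent contributes at most 4. Hence $\sum h_n\le10$. The other assertions hold by construction. ◇

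## 4. Storing numbers in a game

### 4.1. Pairs of players

Let $V$ be a finite set of at least two *variables*. A *system* is a set $\Sigma\subseteq\{-1,0,1\}^V\setminus\{0\}$ of *patterns* in which every variable occurs with both signs. For $z\in\mathbb R^V$ put

$$s_v^{\pm}(z)=\min\{\sigma\cdot z\mid\sigma\in\Sigma,\ \sigma_v=\pm1\}.$$

We call $z$ *balanced* if $s_v^+(z)=s_v^-(z)$ for all $v$. A *$\Sigma$-path* is a locally Lipschitz curve $z(t)$ along which $z_v$ rises only if $s_v^+<s_v^-$ and falls only if $s_v^+>s_v^-$.

Given $K>0$, we turn $\Sigma$ into a game with a *pair* of players $v^+,v^-$ for each $v\in V$. With

$$S_\sigma=\{v^+\mid\sigma_v=1\}\cup\{v^-\mid\sigma_v=-1\},$$

its costs are

$$c(S)=\begin{cases}0&\text{if }S=\emptyset\text{ or }S=N,\\2K&\text{if }S\text{ is a pair }\{v^+,v^-\},\\3K&\text{if }S=S_\sigma\text{ for some }\sigma\in\Sigma,\\4K&\text{otherwise.}\end{cases}\tag{4.1}$$

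This game is subadditive. Adding $4K|S|$ would make it monotone as well, and would merely translate all allocations.

Let $x[z]$ be the allocation in which $v^+$ pays $-z_v$ and $v^-$ pays $z_v$. Let $\Omega$ be the set of allocations with $\|x\|_1<K/2$.

**Lemma 4.1.**

(i) *Every $x[z]\in\Omega$ lies in the least core.*

(ii) *An allocation in $\Omega$ lies in $\mathcal K^*(c)$ if and only if it equals $x[z]$ for a balanced $z$.*

(iii) *Until it leaves $\Omega$, a bargaining path that starts at some $x[z]\in\Omega$ has the form $x[z(t)]$, where $z(t)$ is a $\Sigma$-path.*

*Proof:* On $\Omega$, a cheaper coalition always has a smaller excess. So if $i$ and $j$ belong to different pairs, $s_{ij}(x)$ is the excess of the pair of $i$. The excesses of the pairs have average $2K$ at every allocation, and they are all equal exactly at the allocations $x[z]$. For $x[z]\in\Omega$ we have

$$s_{v^+v^-}=3K+s_v^+(z),\qquad s_{v^-v^+}=3K+s_v^-(z).$$

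This gives (i) and (ii).

A pair can only take over cost from a pair of smaller excess. Hence the smallest excess of a pair never falls. It starts at the average $2K$, so all pairs keep excess $2K$. Thus cost moves only within pairs, and (iii) follows. ◇

### 4.2. Registers

Let $R$ be a finite set of *registers*. Register $k$ will consist of $2r+L$ variables. Its *value* $X_k$ is the $r$-th smallest of them, its *upper value* $\bar X_k$ is the $r$-th largest, and its *width* is $w_k=\bar X_k-X_k$. Put $X=(X_k)_{k\in R}$ and $w=\max_kw_k$.

We want register $k$ to advance when a prescribed function $g_k(X)$ is positive, and to rest when that function is negative by more than a tolerance $T(X)$.

**Proposition 4.1.** *Let $g_k$ $(k\in R)$ be piecewise linear functions and $T$ a rational linear form on $\mathbb R^R$. There are positive integers $L$ (odd), $M$ and $C$ such that, for every $r\geq1$, some system $\Sigma$ on $V=R\times\{1,\dots,2r+L\}$ has the following properties. In* (a) *and* (b)*, $v$ is a variable of register $k$ and $z(t)$ is any $\Sigma$-path.*

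(a) *If $z_v\le X_k$, then $z_v$ does not fall. In particular, $X_k$ is non-decreasing.*

(b) *If $z_v\ge\bar X_k$ and $z_v$ rises, then*

$$\frac{rw_k+z_v-\bar X_k}{M}+\max\{0,-g_k(X)\}<T(X)+Cw.$$

(c) *If $z$ is balanced, then the variables within each register are equal. Moreover, either $T(X)\le0$ or $g_k(X)\le0$ for all $k$.*

*Proof:* Choose $M$, a vector $\hat q\in\mathbb Z^R$ and finite sets $\mathcal A_k,\mathcal B_k\subseteq\mathbb Z^R$ such that

$$MT(X)=\hat q\cdot X,\qquad Mg_k(X)=\min_{f\in\mathcal A_k}f\cdot X-\min_{f\in\mathcal B_k}f\cdot X.$$

An *ordinary type* is a pair $(q,J)$ with $J\subseteq R$ and $q=Q\mathbf 1+\sum_kf_k$, where $f_k\in\mathcal B_k$ for $k\in J$ and $f_k\in\mathcal A_k$ for $k\notin J$. Every ordinary type $(q,J)$ gives rise to a *braking type* $(q+\hat q,\emptyset)$. We take the integer $Q$ so large that all vectors $q$ and $q+\hat q$ have positive entries. Let $L$ be an odd upper bound on these entries, and let $C=L|R|$.

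A pattern has type $(q,J)$ if it has

- $q_l$ entries $+1$ and no entry $-1$ in each register $l\in J$, and
- $r+q_l$ entries $+1$ and $r$ entries $-1$ in each register $l\notin J$.

Let $\Sigma$ consist of all patterns of ordinary or braking type. It is invariant under permutations within a register, and the braking patterns supply both signs for every variable.

Let $G(X)$ be the minimum of $q\cdot X$ over the ordinary types. Since the $f_k$ can be optimized independently, every ordinary type satisfies

$$q\cdot X-G(X)\ge\begin{cases}M\max\{0,-g_k(X)\}&\text{if }k\in J,\\M\max\{0,g_k(X)\}&\text{if }k\notin J.\end{cases}\tag{4.2}$$

(a) Let $\sigma$ attain $s_v^-$. It has an entry $-1$ in register $k$, and hence more than $r$ entries $+1$ there. At most $r-1$ variables of the register lie below $X_k$, so $\sigma_u=1$ for some $u$ with $z_u\ge X_k\ge z_v$. Exchanging the entries at $u$ and $v$ shows that $s_v^+\le s_v^-$.

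(b) We have $s_v^+<s_v^-$. Let $\sigma$, of type $(q,J)$, attain $s_v^+$. If $k\notin J$, then one of its $r$ entries $-1$ in register $k$ sits at some $u$ with $z_u\le\bar X_k\le z_v$, and an exchange yields $s_v^-\le s_v^+$. So $k\in J$, and the type is ordinary.

Let $D_l^+$ be the sum of $z_u-X_l$ over the $r$ largest variables of register $l$, and $D_l^-$ the sum of $X_l-z_u$ over the $r$ smallest. Put $D=\sum_l(D_l^++D_l^-)$. We have

$$\sigma\cdot z-q\cdot X=\sum_{l\in R}\ \sum_{u\text{ in }l}\sigma_u(z_u-X_l).$$

In register $l$, the entries $+1$ contribute at least $-D_l^-$ and the entries $-1$ at least $-D_l^+$. There is no entry $-1$ in register $k$. By (4.2), therefore,

$$s_v^+\ge G(X)+M\max\{0,-g_k(X)\}-D+D_k^+.\tag{4.3}$$

Now take the braking type that belongs to an ordinary type attaining $G(X)$. In each register, place its entries $-1$ on the $r$ largest variables and its entries $+1$ on the smallest ones. As $z_v\ge\bar X_k$, we may count $v$ among the $r$ largest. Beyond the $r$ smallest variables, at most $L$ further variables of register $l$ receive $+1$, and they lie in $[X_l,\bar X_l]$. Hence

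$$s_v^-\le G(X)+MT(X)-D+Cw.\tag{4.4}$$

Since $D_k^+\ge rw_k+z_v-\bar X_k$ and $M\geq1$, the claim follows from (4.3) and (4.4).

(c) Call a pattern *lowest* if it minimizes $\sigma\cdot z$ over $\Sigma$. As $z$ is balanced, whenever a lowest pattern is non-zero at $v$, another lowest pattern has the opposite sign at $v$. By the exchange argument, a lowest pattern satisfies $\sigma_u\ge\sigma_v$ whenever $z_u<z_v$ within a register.

Suppose the variables of some register are not all equal. Any lowest pattern has an entry $+1$ in this register, and hence has one at a variable of minimum value. So another lowest pattern is $-1$ at that variable, and thus at all non-minimal variables. There are therefore fewer than $r$ non-minimal variables. The latter pattern is $-1$ at a variable of maximum value. So a third lowest pattern is $+1$ there, and thus at all non-maximal variables. There are therefore fewer than $r+L$ of these. But each of the $2r+L$ variables is non-minimal or non-maximal, a contradiction.

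Consequently $\sigma\cdot z=q\cdot X$ for each pattern of type $(q,J)$. Suppose $T(X)>0$ and $g_k(X)>0$. By (4.2), all lowest patterns then have an ordinary type with $k\in J$. They have entries $+1$ but no entries $-1$ in register $k$, so $z$ is not balanced. ◇

## 5. Iterating a piecewise linear map

Let $I$ be a finite set of coordinates containing $0$, and write $\tau(Y)=-Y_0$ for $Y\in\mathbb R^I$. We consider a piecewise linear map $F:\mathbb R^I\to\mathbb R^I$ subject to

**Assumption (F):** *$\tau(F(Y))=\tau(Y)/8$ for all $Y$, and $F(Y)\ge Y+\tau(Y)/2$ whenever $\tau(Y)\ge0$.*

A *pseudo-orbit* is a finite or infinite sequence $Y^{(0)},Y^{(1)},\dots$ with $\tau_n:=\tau(Y^{(n)})>0$ and

$$\|Y^{(n+1)}-F(Y^{(n)})\|\le\tau_n/100.\tag{5.1}$$

By (F), it satisfies

$$\tau_n/9\le\tau_{n+1}\le\tau_n/7,\qquad Y^{(n+1)}\ge Y^{(n)}+\tau_n/3.\tag{5.2}$$

Let the integer $\Lambda\ge1$ be a Lipschitz constant of $F$. Put $\eta=10^{-8}/\Lambda$ and $u_n=\eta\tau_n$.

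We use the registers $R=\mathbb Z_3\times I$. They form three *buffers* with values $X^0,X^1,X^2\in\mathbb R^I$, and buffer indices are always read modulo 3. Define

$$E^p=F(X^{p-1})-X^p,\qquad\rho^p=\max\{0,\max_iE_i^p\},\qquad T=\eta\sum_{p\in\mathbb Z_3}\tau(X^p),$$

$$g_{(p,i)}=\min\Bigl\{E_i^p,\ \ 2T+\tfrac1{20}\rho^{p-2}-\rho^{p-1}\Bigr\}.$$

Thus buffer $p$ advances towards the image of buffer $p-1$ once the latter has nearly finished its own update. The term $\rho^{p-2}/20$ prevents a deadlock when a buffer starts slightly too early.

Let $L,M,C$ be given by Proposition 4.1. They do not depend on $r$, so we may set

$$\gamma=1/(81\Lambda C),\qquad r=1000M/\gamma.$$

Let $\Sigma$ be the resulting system. For $Y$ with $\tau(Y)>0$, let $z^Y$ be the vector in which all variables within a register are equal and the buffers $0,1,2$ have the values $Y,F(Y),F(F(Y))$.

**Proposition 5.1.** *For every $\Sigma$-path from $z^Y$ there are a pseudo-orbit with $Y^{(0)}=Y$ and times $0=t_0=t_1=t_2<t_3<\cdots$ such that $X^n(t_n)=Y^{(n)}$ and the following holds. For $n\ge2$, let* stage $n$ *be the interval $[t_n,t_{n+1}]$, or $[t_n,\infty)$ if $Y^{(n)}$ is the last term.*

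(i) *$Cw\le u_n$ and $T\le100u_n$ for all $t\ge t_n$, and $X^{n+1}(t_n)\le Y^{(n)}$.*

(ii) *Throughout stage $n$, we have $T\ge u_n$ and $\max_kg_k\ge u_n$.*

(iii) *If $Y$ and all $F(Y^{(n)})$, $n\geq0$, have norm at most $B$, then $\|z(t)\|\le B+M\tau_0$ for all $t$.*

(iv) *If the path converges to a balanced vector $z^*$, then the pseudo-orbit is infinite and $X(t_n)\to X(z^*)$.*

*Proof:* We construct $t_n$ and $Y^{(n)}$ inductively so that, at time $t_n$,

- (H1) $w_k\le\gamma u_j$ for each register $k$ of buffer $j$, for $j=n-2,n-1,n$;
- (H2) $\bar X^{n-2}\le Y^{(n)}$ and $\bar X^{n-1}\le Y^{(n)}$;
- (H3) $\rho^n\le9000u_n$.

These conditions hold for $n=2$. Assume them for $n$, and let $t_{n+1}$ be the first time $t\ge t_n$ with $\rho^{n+1}\le1000u_n$, or $\infty$ if there is none. Buffer $n+1$ is buffer $n-2$. So (H2) gives $X^{n+1}(t_n)\le Y^{(n)}$ and $\rho^{n+1}(t_n)\ge\tau_n/2$. In particular, $t_{n+1}>t_n$.

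*The widths stay small.* Values never decrease, so $T\le u_n+u_{n-1}+u_{n-2}\le100u_n$ for all $t\ge t_n$. At time $t_n$, (H1) gives $w\le81\gamma u_n$. A width $w_k$ rises only if $\bar X_k$ does, and Proposition 4.1(b) then yields

$$w_k<\gamma(T+Cw)/1000.$$

As $\gamma C\le1$, the maximum $w$ rises only while $w<\gamma u_n$. Hence $w\le81\gamma u_n$, that is, $\Lambda Cw\le u_n$, for all $t\ge t_n$. This proves (i). Using Proposition 4.1(b) again, we obtain for $t\geq t_n$:

$$\bar X_k\text{ rises only if }\ w_k<\gamma u_n/9\ \text{ and }\ g_k>-101u_n.\tag{5.3}$$

*Buffer $n-1$ rests.* In stage $n$ we have $\rho^{n+1}\ge1000u_n$. As long as $\rho^n\le10^4u_n$, each register $k$ of buffer $n-1$ satisfies

$$g_k\le2T+\tfrac1{20}\rho^n-\rho^{n+1}\le-300u_n.$$

During that time its upper value does not rise, by (5.3). So $X^{n-1}$ moves by at most $w(t_n)$, and $F(X^{n-1})$ by at most $u_n$. As $X^n$ does not decrease, $\rho^n\le9001u_n$ follows. By continuity, $\rho^n$ never reaches $10^4u_n$ in stage $n$. Throughout the stage, therefore,

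$$\rho^n\le9001u_n,\qquad\bar X^{n-1}\le Y^{(n)},\qquad F(X^{n-1})\le Y^{(n)}+9001u_n.\tag{5.4}$$

*The other buffers do not overshoot.* By (5.3) and $w\le u_n$, an upper value $\bar X_i^p$ rises only while $\bar X_i^p<F_i(X^{p-1})+102u_n$. For $p=n$ we start from $\bar X^n\le Y^{(n)}+u_n$, and (5.4) gives

$$Y^{(n)}\le X^n\le\bar X^n\le Y^{(n)}+10^4u_n\tag{5.5}$$

throughout stage $n$. Consequently,

$$\|F(X^n)-F(Y^{(n)})\|\le10^{-4}\tau_n.\tag{5.6}$$

The same argument applies to $p=n+1$, where we start from $\bar X^{n+1}\le Y^{(n)}$ and use (5.6). Together with (5.4) and (5.5), it shows that throughout stage $n$

$$\bar X^p\le F(Y^{(n)})+\tau_n/100\quad\text{for all }p.\tag{5.7}$$

*There is no deadlock.* By (5.7), all $\tau(X^p)$ are positive. By (5.4), $\tau(X^{n-1})\ge\tau_n$. Thus $T\ge u_n$. Since $\sum_pE_0^p=7T/(8\eta)$, some $p$ satisfies $\rho^p\ge T/(4\eta)$.

Suppose $g_k<T$ for all $k$. By the definition of $g_k$, the inequality $\rho^{p'}\ge T$ then implies $\rho^{p'-1}>T+\rho^{p'-2}/20$, for every $p'$. Applying this to $p'=p$ and then to $p'=p-1$, we find

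$$\rho^{p-1}>\rho^{p-2}/20,\qquad\rho^{p-2}>\rho^p/20.$$

All three numbers $\rho^0,\rho^1,\rho^2$ are therefore at least $T/(1600\eta)>10^4u_n$. This contradicts (5.4) and proves (ii).

*The end of the stage.* If $t_{n+1}<\infty$, put $Y^{(n+1)}=X^{n+1}(t_{n+1})$. At that time $Y^{(n+1)}\ge F(X^n)-1000u_n$, so (5.6) and (5.7) yield (5.1). For $n+1$, condition (H3) follows from $u_n\le9u_{n+1}$, and (H2) from (5.2), (5.4) and (5.5).

By (5.3), the bounds in (H1) persist for the buffers $n-1$ and $n$. Every upper value of buffer $n+1$ has risen during the stage, from at most $Y_i^{(n)}$ to at least $Y_i^{(n+1)}$. By (5.3), the corresponding width was below $\gamma u_n/9\le\gamma u_{n+1}$ at some moment and has not exceeded this bound since. This completes the induction.

*Proof of* (iii) *and* (iv). Suppose there are infinitely many stages and $t_n\to t_\infty<\infty$. By (i), we have $w=0$ and $T\le0$ from $t_\infty$ on. By Proposition 4.1(b), no upper value rises any more, so $X=\bar X$ is constant after $t_\infty$.

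In every case, then, (5.7) shows that $\bar X\le B+\tau_0/100$ at all times. By Proposition 4.1 and (i), a variable of register $k$ rises only while it is below $\bar X_k+101Mu_2\le B+M\tau_0$. It falls only while it is above $X_k\ge-B$. This proves (iii).

If there were a last stage, (ii) would also hold at $z^*$, contrary to Proposition 4.1(c). So there are infinitely many stages. Either $t_n\to\infty$ or $X$ is constant after $t_\infty$, and (iv) follows. ◇

## 6. Following a computable sequence

Fix $d$ and the machine of Lemma 3.1. We encode its configuration by the vector $y=(h,y_1,\dots,y_b,\xi)$, where

$$h=2^{-\kappa_1},\qquad y_i=2^{-\kappa_i}h,$$

and $\xi$ is the position of the pen. A step with zero set $Z$ acts on $y$ as a linear map $\Phi_Z$. It multiplies $h$ and each $y_i$ by fixed factors between $1/4$ and $4$, and it adds $h\nu_Z$ to $\xi$.

Let $U_Z$ be the cone given by $h>0$, by $0.8h\le y_i\le2h$ for $i\in Z$, and by $0\le y_i\le0.7h$ for $i\notin Z$. Let $\chi_Z(y)$ be the positive part of the minimum of the numbers

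$$y_i-\tfrac34h\quad(i\in Z),\qquad\tfrac34h-y_i\quad(i\notin Z).$$

Then $\chi_Z$ vanishes on the other cones, while $\|\Phi_Zy-y\|\le6h\le120\chi_Z(y)$ on $U_Z$. Clip each coordinate of $\Phi_Zy-y$ to the interval $[-120\chi_Z(y),120\chi_Z(y)]$, and let $\psi(y)$ be the sum of the resulting vectors over all $Z$. The map $\psi$ is piecewise linear, and $y+\psi(y)=\Phi_Zy$ on $U_Z$.

To make all coordinates increase, we add a common drift $\lambda$. In terms of $Y=(-\tau,\ \lambda,\ y+\lambda)$, define $F$ by

$$\tau\mapsto\tau/8,\qquad\lambda\mapsto\lambda+\tau+3|h|+\|\psi(y)\|,\qquad y\mapsto y+\psi(y).$$

This map satisfies (F).

Let $0<\delta\le1/10$, and take an initial configuration from Lemma 3.1. Let $\beta\le1$ be the least of the numbers $h,y_1,\dots,y_b$ in its code. We define $Y^{(0)}$ by this code, by $\lambda=0$ and by $\tau=\delta\beta/10$.

**Lemma 6.1.** *In every pseudo-orbit that starts at $Y^{(0)}$,*

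(i) *$\xi^{(n)}$ is within $2\delta$ of the position of the pen after $n$ steps;*

(ii) *$\lambda^{(n+1)}-\lambda^{(n)}\ge2h_n$;*

(iii) *all $Y^{(n)}$ and $F(Y^{(n)})$ have norm at most 103.*

*Proof:* We claim that the ratios of $h^{(n)},y_1^{(n)},\dots,y_b^{(n)}$ to the corresponding entries of the true code after $n$ steps lie in $[1-\delta,1+\delta]$.

As long as this holds, $y^{(n)}$ lies in the cone of the true zero set. So $F$ multiplies these coordinates by the correct factors. By (5.1) and (5.2), the error added to a coordinate of $y$ is at most $7^{-n}\tau_0$. The true entries after $n+1$ steps are at least $4^{-n-1}\beta$. Hence each ratio changes in total by at most

$$\frac{4\tau_0}{\beta}\sum_{n\ge0}(4/7)^n<\delta,$$

and the claim follows by induction.

The pen travels a distance of at most 1, so the error in $\xi$ is at most $\delta+\sum_n7^{-n}\tau_0\le2\delta$. Moreover,

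$$2h_n\le\lambda^{(n+1)}-\lambda^{(n)}\le10h_n+2\tau_n.$$

Thus $0\le\lambda^{(n)}\le101$ and $\|y^{(n)}\|\le2$, which bounds $Y^{(n)}$. The bound also applies to $F(Y^{(n)})$, because that vector is a possible continuation of $Y^{(0)},\dots,Y^{(n)}$. ◇

Let $\Sigma$ be the system that Section 5 associates with $F$, and let $(N,c)$ be the game (4.1) with $K=2|N|(105+M)$. It depends only on $d$.

In buffer 0, let $N_0$ be the set of players $v^+$ of the register that holds $\lambda$. For $i=1,\dots,d$, let $N_i$ be the set of players $v^-$ of the register that holds $\xi_i+\lambda$. We observe an allocation through the statistics

$$\pi_i(x)=\operatorname{median}(x_a\mid a\in N_i)+\operatorname{median}(x_a\mid a\in N_0),\qquad i=1,\dots,d.$$

We can now state the main theorem.

**Theorem 6.1.** *For every $d$, the game $(N,c)$ has the following property. From a program for an admissible sequence $P_0,P_1,\ldots\in\mathbb Q^d$ and a rational $\delta>0$, one can compute a rational allocation from which all bargaining paths stay in the least core. For every complete bargaining path from this allocation, with limit $x^*$, there are times $\theta_0<\theta_1<\cdots$ such that*

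(i) *$\|\pi(x(\theta_j))-P_j\|\le\delta$ for all $j$, and $\|\pi(x^*)-\lim_jP_j\|\le\delta$;*

(ii) *$\|x(t)-x^*\|\ge\sum_{l\ge j}\|P_{l+1}-P_l\|$ whenever $t\le\theta_j$;*

(iii) *$\theta_j\ge j$ if the path is a transfer sequence.*

*Proof:* It suffices to treat $\delta\le1/10$ and to prove (i) with $4\delta$ in place of $\delta$. We start at $x[z^Y]$, where $Y=Y^{(0)}$ is as above.

The set $\Omega$ contains all allocations of norm at most $104+M$. Suppose a bargaining path reaches this norm, and stop it when it first does. By Lemma 4.1, the stopped path comes from a $\Sigma$-path. By Proposition 5.1(iii) and Lemma 6.1(iii), its norm never exceeds $103+M$, a contradiction. Hence every path stays in $\Omega$, has the form $x[z(t)]$, has norm at most $103+M$, and lies in the least core.

If the path is complete, then $x^*=x[z^*]$ with $z^*$ balanced. Proposition 5.1 therefore provides an infinite pseudo-orbit. Put $\theta_j=t_{n_j}$, with $n_j$ from Lemma 3.1. As $n_j$ is a multiple of 3, buffer 0 has the value $Y^{(n_j)}$ at time $\theta_j$.

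(i) The median of register $k$ lies in $[X_k,\bar X_k]$. So $\pi(x(\theta_j))$ is within $2w\le\delta$ of $\xi^{(n_j)}$, which is within $3\delta$ of $P_j$. By Propositions 4.1(c) and 5.1(iv), $\pi(x^*)=\lim_j\xi^{(n_j)}$.

(ii) Up to time $\theta_j$, the $\lambda$-register of buffer 0 has value at most $\lambda^{(n_j)}$. Its final value is $\lim_n\lambda^{(n)}$. Lemmas 6.1(ii) and 3.1(iii) thus give, for $t\le\theta_j$,

$$\|x(t)-x^*\|\ \ge\ \|X(t)-X(z^*)\|\ \ge\ 2\sum_{n\ge n_j}h_n\ \ge\ \sum_{l\ge j}\|P_{l+1}-P_l\|.\tag{6.1}$$

(iii) In stage $n$, all $|I|\ge3$ registers of buffer $n+1$ change their values, while a transfer changes only one variable. Each stage therefore meets the interiors of three intervals between consecutive integers, and has length at least 1. So $t_n\ge n-2$, and $\theta_j\ge n_j-2\ge j$. ◇

## 7. Limits and speed of convergence

In this section, $(N,c)$ is the game of Theorem 6.1 for $d=1$, and $\delta=1/10$.

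**Corollary 7.1.** *No algorithm, given a rational allocation in the least core of $(N,c)$, always outputs a vector within $1/6$ of the limit of some complete bargaining path from that allocation.*

*Proof:* Given a Turing machine, let $P_j=1$ if it halts in fewer than $j$ steps, and $P_j=0$ otherwise. This sequence is admissible. By Theorem 6.1(i), every limit $x^*$ satisfies $\pi(x^*)\ge0.9$ if the machine halts and $\pi(x^*)\le0.1$ if it does not. An error of $1/6$ in $x^*$ changes $\pi$ by at most $1/3$. So the algorithm would decide the halting problem. ◇

Next we use the sequence of Specker [1949]. Let $\varphi$ be a computable injective enumeration of the halting set $H\subseteq\mathbb N$, and put

$$P_j=\sum_{l<j}2^{-\varphi(l)-1}.$$

Let $x^H$ be the rational allocation that Theorem 6.1 assigns to this sequence.

**Corollary 7.2.** *Consider a complete bargaining path from $x^H$ with limit $x^*$.*

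(a) *If the path is a transfer sequence, then $\|x^{(t)}-x^*\|$ does not tend to zero computably.*

(b) *If the path is computable, then $x^*$ is not computable. This applies to maximal transfers with any computable tie-breaking rule, and to the solution of (2.1).*

*Proof:* Call $j$ *safe* for $a\in\mathbb N$ if $\sum_{l\ge j}2^{-\varphi(l)-1}<2^{-a-1}$. In that case $a\in H$ if and only if $a\in\{\varphi(0),\dots,\varphi(j-1)\}$. So no algorithm finds a safe index for every $a$.

(a) By Theorem 6.1(ii) and (iii), every $j$ with $\|x^{(j)}-x^*\|<2^{-a-1}$ is safe for $a$. A computable rate would provide such a $j$.

(b) Suppose $x^*$ is computable. Search for a rational $t$ and an integer $n\ge2$ with

$$\|X(t)-X(z^*)\|<2^{-a-1}\qquad\text{and}\qquad T(X(t))>7^{-n}.$$

Such a pair exists by Proposition 5.1(ii), (iv) and continuity. The search finds one, because a true strict inequality between computable reals can be verified. After time $t_n$ we have $T\le100u_n\le7^{-n}$, so $t<t_n\le\theta_n$. By (6.1), $n$ is safe for $a$, a contradiction. ◇

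One may ask for less and only require the allocation to come close to the prekernel as a set. For a complete transfer sequence, let $t(\varepsilon)$ be the first index at which the distance to $\mathcal K^*(c)$ is at most $\varepsilon$.

**Corollary 7.3.**

(a) *In any game, every sequence of maximal transfers satisfies $\varepsilon\,t(\varepsilon)\to0$ as $\varepsilon\to0$.*

(b) *For no complete transfer sequence from $x^H$ is there a computable function $\mu$ such that $\varepsilon\,t(\varepsilon)<2^{-a}$ whenever $0<\varepsilon\le2^{-\mu(a)}$.*

*Proof:* (a) Let $\alpha(x)=\frac12\max_{i\ne j}(s_{ji}(x)-s_{ij}(x))\ge0$. The sequence is bounded, so it is covered by finitely many polytopes of allocations on each of which $\alpha$ is affine. On such a polytope, $\alpha$ is either bounded away from zero or at least a positive multiple of the distance to the face where it vanishes. (Write $x$ as a convex combination of vertices.) Hence the distance from $x^{(t)}$ to the prekernel is at most $C'\alpha(x^{(t)})$ for some constant $C'$. It follows that

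$$\varepsilon\,t(\varepsilon)\le\sum_t\min\{\varepsilon,\ C'\alpha(x^{(t)})\}.$$

The right-hand side tends to zero by Theorem 2.1 and dominated convergence.

(b) Let the integer $\Lambda'\ge1$ be a Lipschitz constant of $T$ and of all $g_k$. For $n\ge2$ put $\varepsilon_n=u_n/(2\Lambda')\le7^{-n}$. By Propositions 5.1(ii) and 4.1(c), the vector $z(t)$ has distance at least $2\varepsilon_n$ from all balanced vectors up to time $t_{n+1}$. Allocations outside $\Omega$ have distance at least 1 from the path. Thus $t(\varepsilon_n)>t_{n+1}$.

In stage $n$, the value of the $\lambda$-register of buffer $n+1$ grows by at least $2h_n$. When a single variable changes, the $r$-th smallest variable cannot pass the former $(r+1)$-th smallest. So, within the stage, one transfer raises this value by at most $w\le u_n$. Therefore $t(\varepsilon_n)\ge2h_n/u_n$, that is,

$$\varepsilon_n\,t(\varepsilon_n)\ge h_n/\Lambda'.$$

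A computable $\mu$ would thus make $h_n$ tend to zero computably. But if $\varphi(j)=a$, then Lemma 3.1(iii) gives some $n\ge j$ with $h_n\ge2^{-a-2}$. We could then bound $j$ computably in terms of $a$, and so decide $H$. ◇

The costs in (4.1) take few values, and many excesses are tied. This degeneracy of the game is not essential.

**Proposition 7.1.** *For every $d$ there is a non-empty open set of games on a fixed player set such that Theorem 6.1 holds for each rational game in it, with $\pi(x)$ replaced by $\pi(x-\bar x)$ for a rational allocation $\bar x$ that depends only on the game. For $d=1$, Corollaries 7.1 and 7.2 hold for these games as well.*

*Proof:* For each $\sigma\in\Sigma$, add two variables $\zeta_\sigma,\zeta'_\sigma$ with their pairs of players. Extend $\sigma$ by $+1$ at $\zeta_\sigma$ and by zeros at the other new variables. Call the two coalitions that represent the patterns $\pm(\zeta_\sigma-\zeta'_\sigma)$ the *locks* of $\sigma$. Give cost $K$ to the pairs, $2K$ to the locks, $3K$ to the extended $S_\sigma$, $0$ to the grand coalition, and $4K$ to all other non-empty coalitions.

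Consider any rational game whose costs differ from these by less than 1. We choose $\bar x$ in three steps.

1. Choose the total payments of the pairs so that all pairs have the same excess, and split each total equally. This is possible because the pairs partition the player set.
2. For each $\sigma$, shift cost within the pair of $\zeta_\sigma$ until $S_\sigma$ has excess $3K$.
3. For each $\sigma$, shift cost within the pair of $\zeta'_\sigma$ until the two locks of $\sigma$ have equal excesses.

No adjustment disturbs an earlier one. The allocation $\bar x$ is rational and bounded independently of $K$. For large $K$, the excesses of the four kinds of coalitions are therefore strictly ordered at all allocations within distance $104+M$ of $\bar x$.

Start at $\bar x+x[z^Y]$, with the new variables equal to 0. As in Lemma 4.1, cost moves only within pairs, and the path lies in the least core. The surpluses within the new pairs are attained by the locks, so $\zeta_\sigma$ and $\zeta'_\sigma$ can only move towards each other. Both therefore remain 0. The surpluses within the old pairs are again $3K+s_v^\pm(z)$. The proofs of Theorem 6.1 and Corollaries 7.1 and 7.2 now apply to $x-\bar x$. ◇

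## 8. Open problems and remarks

Faigle *et al.* [2001] call a full transfer *canonical* if its surplus $s_{ij}$ is smallest among all pairs with $s_{ij}<s_{ji}$. They ask whether canonical transfers always converge to the prekernel, and expect that they do not. Four players suffice to confirm this.

Let $c(\{1\})=c(\{2\})=c(\{3,4\})=c(N)=0$ and $c(\{3\})=10$, give cost 20 to all other non-empty coalitions, and start at $(2,-1,-1,0)$. Each canonical transfer averages two unequal payments among the blocks $\{1\},\{2\},\{3,4\}$. Two of the three block payments are always equal, and their distance from the third is halved in each step. So the process never ends, and its sizes $3/2,3/4,\dots$ sum to 3. Hence $|x(S)|\le5$ for all $S$ throughout, which justifies the description just given, and $x_3\ge-4$. At the limit we have $s_{34}\le14<15\le s_{43}$.

The coordinate descent method of Voráček and Werner [2024], applied to the convex function $\max_{\sigma\in\Sigma}(-\sigma\cdot z)$, produces a $\Sigma$-path. They prove that bounded iterates converge to a fixed point. Corollary 7.2 shows that this fixed point can be non-computable, even for coefficients in $\{-1,0,1\}$ and a rational starting point.

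Our construction depends on a prekernel of positive dimension. In convex games and in minimum cost spanning tree games, the nucleolus is the only prekernel element in the core (Maschler *et al.* [1972], Granot and Huberman [1984]). A complete path in the core of such a game can only end there. It would be interesting to know whether other familiar classes, such as weighted majority games, admit non-computable limits. We also do not know the least number of players for which such limits occur.

Finally, Proposition 7.1 perturbs the game but adapts the initial allocation to it. Do maximal transfers converge at a computable rate, perhaps even geometrically, from almost every initial allocation of every game?
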